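# A Law of the Iterated Logarithm for Regret in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the regret of a stochastic linear bandit can be kept at all times simultaneously. For every compact action set and almost every parameter $\theta$, the smallest achievable value of $\limsup_n R_n/\sqrt{n\log\log n}$ is almost surely $2\sqrt{c(\theta)}$. Here $R_n$ is the regret at time $n$, and $c(\theta)$ is the value of a semidefinite design problem. The lower bound holds for all policies, and one policy attains it. The result covers exponential family rewards and gives closed forms for the Euclidean ball, quadratic bandit optimization, and dynamic pricing. Further, typical and time-uniform regret obey an exact trade-off. In particular, when $c(\theta)>0$, expected regret of order $\sqrt n$ forces regret of order at least $\sqrt n\log\log n$ infinitely often.

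## 1 Introduction

Linear bandits are a basic model of learning while acting [1]. With a continuum of actions they include pricing under an unknown linear demand curve [2] and the optimization of a quadratic function from noisy evaluations [3]. On curved action sets such as the Euclidean ball, the optimal expected regret after $n$ rounds is of order $\sqrt n$ [4], [5]. A learner that runs indefinitely, however, experiences a single trajectory. Guarantees are therefore often stated almost surely, or with high probability for all $n$ at once.

The available guarantees of this kind exceed $\sqrt n$ by powers of $\log n$. Optimism with self-normalized confidence sets gives $O(\sqrt n\log n)$ uniformly over time [6]. Perturbed greedy pricing gives $O(\sqrt n\log n)$ almost surely [7], and analogous bounds hold in adaptive control [8]. The lower bounds of [2]–[5] concern expected regret at one horizon, so they do not decide whether any extra factor is needed. The same is true of the sharp constant recently obtained for a scalar probing model [9]. Nor can almost sure rates be read off from expected ones. With finitely many arms, almost sure regret can grow arbitrarily slowly [10], although expected regret is logarithmic [11].

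Iterated logarithms are known to be necessary in sequential testing [12], [13] and in time-uniform estimation [14]. They also describe the regret of certain betting strategies [15]. In those problems the information in an observation is fixed. A bandit policy chooses how much information to buy, pays for it in regret, and can react to the fluctuations that it sees. To our knowledge, the optimal almost sure growth of regret has not been determined even when the action set is a disc.

We determine it for every compact action set, including the constant in front of $\sqrt{n\log\log n}$. The constant is given by a design problem, which plays the role that the Graves–Lai program [16], [17] plays for logarithmic regret. The lower bound combines a change of measure [11] with a sum over disjoint events at separated scales, as in [12], [13]. Here the parameter is moved along Lipschitz vector fields built from the dual of the design problem. The upper bound splits the regret of a greedy rule into the cost of probing and a sum of squared errors, as in [5], [8]. Its new ingredient is an extrapolation step, after which the large deviations of that sum are governed by the final estimate alone.

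Section 2 formulates the problems. Section 3 gives lower bounds for arbitrary policies. Section 4 presents the policy that matches them, and Subsection 4.1 computes the constant in three models. All proofs are in the appendix.

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\succeq$ for the semidefinite order. The notation $x_k\sim y_k$ means $x_k/y_k\to1$. Throughout, $L_n=\log\log(\max\{n,16\})$, and "almost every $\theta$" refers to Lebesgue measure.

## 2 Problem Formulation

The action set $\mathcal A\subset\mathbb R^p$ is compact and spans $\mathbb R^p$. The unknown parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. At time $t$, a policy selects $a_t\in\mathcal A$ as a measurable function of the past and of independent randomness. It then receives a reward $y_t$ with conditional law $P_{a_t,\theta}$, where the known kernel $P_{a,\theta}$ has mean $\theta'a$.

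**Assumption 1.**

1. The variance $\sigma_\theta^2(a)$ of $P_{a,\theta}$ is positive and continuous on $\mathcal A\times\Theta$.
2. For each compact $U\subset\Theta$ there is $s>0$ with $\sup_{a\in\mathcal A,\theta\in U}\int e^{s|y|}P_{a,\theta}(dy)<\infty$.
3. For all $a,\theta,\bar\theta$, the law $P_{a,\bar\theta}$ has a density with respect to $P_{a,\theta}$ that is proportional to $e^{\lambda y}$ for some $\lambda$.

Gaussian, Bernoulli and Poisson rewards qualify, also after multiplication by a positive continuous function of the action. For $\theta\in\mathbb R^p$, define the optimal value, the gap and the regret by

$$F(\theta)=\max_{a\in\mathcal A}\theta'a,\qquad \Delta_\theta(a)=F(\theta)-\theta'a,\qquad R_n(\theta)=\sum_{t=1}^n\Delta_\theta(a_t).$$

We write $\mathbb P_\theta$ for the law of the trajectory, and $R_n$ for the regret at the true parameter. No expectation is taken in $R_n$.

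**Definition 1.** A parameter $\theta\in\Theta$ is *regular* if there are a vector $a^\star=a^\star(\theta)$ and a symmetric matrix $H=H(\theta)$ such that, as $s\to0$,

$$\omega_\theta(s)=\sup_{0<\|\delta\|\le s}\frac{\left|F(\theta+\delta)-F(\theta)-\delta'a^\star-\frac12\delta'H\delta\right|}{\|\delta\|^2}\longrightarrow0 .$$

Alexandrov's theorem states that a finite convex function on $\mathbb R^p$ has such an expansion at almost every point [18, Section 6.4]. Hence almost every $\theta$ is regular, whatever the action set. At a regular parameter, $a^\star$ is the unique optimal action and $H\succeq0$.

**Definition 2.** A *design* is a finitely supported nonnegative measure $\mu$ on $\mathcal A$. Its information matrix is $M_\theta(\mu)=\int\sigma_\theta^{-2}(a)\,aa'\,\mu(da)$. For regular $\theta$, let

$$c(\theta)=\inf\Big\{\int\Delta_\theta\,d\mu\ :\ M_\theta(\mu)\succeq H(\theta)\Big\}. \tag{1}$$

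Thus $c(\theta)$ is the least regret that buys information dominating the curvature of the optimal value. It is finite because $\mathcal A$ spans $\mathbb R^p$. For almost every $\theta$, it is positive exactly when $H(\theta)\ne0$ (Appendix A.1). We address two problems.

**Problem 1 (Uniform regret).** Find the slowest-growing envelope below which a policy can keep $R_n$ for all large $n$.

**Problem 2 (Trade-off).** Find how this envelope changes when $R_n$ is required to be smaller at typical times.

## 3 General Policies

This section concerns arbitrary policies. Subsection 3.1 gives the lower bound for Problem 1, and Subsection 3.2 gives the one for Problem 2.

### 3.1 Uniform Lower Bound

**Theorem 1.** *For every policy and almost every $\theta\in\Theta$,*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{nL_n}}\ \ge\ 2\sqrt{c(\theta)}\qquad\mathbb P_\theta\text{-almost surely.}$$

No consistency is assumed of the policy. A null set must be excluded, because a policy that repeats one action has zero regret wherever that action is optimal.

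The constant has the following interpretation. If the first $n$ actions have regret $R$, then by (1) they leave some direction of the parameter poorly measured. Moving in that direction gives an alternative whose likelihood ratio is about $1/\log n$. Under this alternative, the same actions have regret at least about

$$R+\frac{c(\theta)\,nL_n}{R}\ \ge\ 2\sqrt{c(\theta)\,nL_n}. \tag{2}$$

There are nearly $\log n$ separated time scales before time $n$, so an event this rare cannot be avoided on all of them.

**Corollary 1.** *For every policy and almost every $\theta$, each deterministic sequence $u_n$ with $\mathbb P_\theta(R_n\le u_n\text{ for all }n)>0$ satisfies $\limsup_n u_n/\sqrt{nL_n}\ge2\sqrt{c(\theta)}$.*

Therefore, if $H\ne0$ on a set of positive measure, no policy has a time-uniform bound $C\sqrt n$ for all parameters. This remains true at every confidence level, even if $C$ depends on the parameter and on that level.

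### 3.2 Typical versus Uniform Regret

The left side of (2) is smallest when $R=\sqrt{c(\theta)nL_n}$. The next result shows that a smaller typical regret leads to proportionally larger excursions.

**Theorem 2.** *Fix a policy and $\beta\in[0,1/2)$. For almost every $\theta\in\Theta$ and all $b>0$,*

$$\mathbb P_\theta\Big(\limsup_{n\to\infty}\frac{R_n}{\sqrt n\,L_n^{1-\beta}}\ge\frac{c(\theta)}b\Big)\ \ge\ \liminf_{n\to\infty}\mathbb P_\theta\big(R_n\le b\sqrt n\,L_n^{\beta}\big).$$

**Corollary 2.** *Fix a policy. For almost every $\theta$ such that $H(\theta)\neq0$ and $\mathbb E_\theta R_n=O(\sqrt n)$,*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt n\,L_n}>0\qquad\mathbb P_\theta\text{-almost surely.}$$

On the ball, the phased greedy policy of [5] has expected regret $O(\sqrt n)$ without knowing the horizon. By Corollary 2, its trajectories miss the envelope of Theorem 1 by a factor of order at least $\sqrt{L_n}$. So do those of every other policy with the optimal expected rate.

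## 4 Extrapolated Greedy Policy

We now give a policy that matches both theorems. It has three inputs: $b>0$, $\beta\in(0,1/2]$ and $\alpha\in\{1/2,1\}$. It runs in epochs whose lengths grow slightly slower than geometrically. Put $t_0=v_0=0$, and for $k\ge1$ let

$$\ell_k=\log(k+16),\qquad n_k=\lceil e^{k/\log\ell_k}\rceil,\qquad t_k=t_{k-1}+n_k,$$

$$v_k=b\sqrt{t_k}\,\ell_k^{\beta},\qquad \nu_k=v_k-v_{k-1},\qquad s_k=t_k^{-1/16}.$$

The policy also uses a nonincreasing sequence $\eta_k\to0$ with $\eta_k\ge1/k$. We call a regular $\theta$ *admissible* if

$$\omega_\theta(3s_k)=o(\eta_k). \tag{3}$$

If $F$ is $C^3$ near $\theta$, then $\theta$ is admissible for $\eta_k=1/k$. For every action set there is a deterministic choice of $(\eta_k)$ that makes almost every $\theta$ admissible (Appendix A.1). We fix such a choice.

Finally, fix a countable dense subset of $\mathcal A$. List as $\mu^1,\mu^2,\dots$ all designs on this subset with rational weights and spanning support. By repeating entries, we arrange that $\mu^i$ has at most $p+i$ atoms.

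**Algorithm 1 (Extrapolated Greedy Policy).** For $k=1,2,\dots$:

1. *Pilot.* Play each of $p$ fixed linearly independent actions $\lceil t_k^{1/4}\rceil$ times. Let $\tilde\theta_k$ be the parameter that matches the $p$ sample means. If it is outside $\Theta$, replace it by a fixed point of $\Theta$.
2. *Curvature.* With $e_i$ the coordinate vectors, form the matrix with entries
$$s_k^{-2}\big[F(\tilde\theta_k+s_ke_i+s_ke_j)-F(\tilde\theta_k+s_ke_i)-F(\tilde\theta_k+s_ke_j)+F(\tilde\theta_k)\big].$$
Let $H_k$ be its positive semidefinite part plus $\eta_kI$.
3. *Design.* Among the positive multiples $\mu$ of $\mu^1,\dots,\mu^k$ with $M_{\tilde\theta_k}(\mu)\succeq H_k$, let $\mu_k$ minimize $\int(\Delta_{\tilde\theta_k}+\eta_k)\,d\mu$. Denote the minimum by $c_k>0$.
4. *Probing.* Play each atom $a$ of $\mu_k$ exactly $\lceil\nu_kc_k^{-\alpha}\mu_k(a)\rceil$ times. From these rounds alone, compute the least squares estimate $\check\theta_k$ with weights $\sigma^{-2}_{\tilde\theta_k}(a)$.
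5. *Greedy play.* With $\hat\theta_0=0$, set
$$\hat\theta_k=\frac1{v_k}\sum_{j\le k}\nu_j\check\theta_j,\qquad \vartheta_k=\frac{t_k\hat\theta_k-t_{k-1}\hat\theta_{k-1}}{n_k}. \tag{4}$$
Play a maximizer of $\vartheta_k'a$ over $\mathcal A$ for $n_k$ rounds.

**Theorem 3.** *Let $\theta$ be admissible.*

*(a) With $b=1$ and $\alpha=\beta=1/2$, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{nL_n}}\le2\sqrt{c(\theta)}\qquad\mathbb P_\theta\text{-almost surely.}$$

*(b) With $b>0$, $\beta\in(0,1/2)$ and $\alpha=1$, it satisfies $\mathbb P_\theta\big(R_n\le(b+\epsilon)\sqrt nL_n^\beta\big)\to1$ for every $\epsilon>0$, and*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt n\,L_n^{1-\beta}}\le\frac{c(\theta)}b\qquad\mathbb P_\theta\text{-almost surely.}$$

By Theorems 1 and 2, both displayed inequalities are equalities for almost every $\theta$. This resolves Problems 1 and 2 wherever $c(\theta)>0$. In part (b), the product of the typical level and the envelope is exactly $c(\theta)nL_n$.

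The policy is greedy for $\vartheta_k$, which overshoots the latest change in the estimate $\hat\theta_k$. The reason is that an ordinary greedy rule has already paid for its earlier, noisier estimates. By (4), the time average $t_k^{-1}\sum_{j\le k}n_j\vartheta_j$ equals the current estimate. The accumulated squared error therefore consists of $t_k$ times the current squared error, plus a term for each past correction. These components are uncorrelated, and each correction carries asymptotically at most half the weight of the first component (Lemma 3). On the scale of the iterated logarithm, only the largest weight matters.

### 4.1 Explicit Constants

In the following models $F$ is smooth on $\Theta$. Thus Theorem 3 applies to every $\theta\in\Theta$, with $\eta_k=1/k$.

**Theorem 4.**

*(a) Let $\mathcal A$ be the unit ball, $\Theta=\mathbb R^p\setminus\{0\}$, and the noise $N(0,\sigma^2)$. Then $2\sqrt{c(\theta)}=\sigma\sqrt{2(p-1)}$.*

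*(b) Let the mean reward be an unknown strictly concave quadratic polynomial on a compact set $\mathcal X\subset\mathbb R^d$, maximized in the interior, with noise $N(0,\sigma^2)$. Then $2\sqrt{c(\theta)}=\sigma\sqrt{2d}$.*

*(c) Let prices $x$ range over a compact interval in $(0,\infty)$, and let the reward be price times demand. Suppose that demand has mean $\theta_1-\theta_2x$ and variance $\varsigma_\theta^2(x)$, that Assumption 1 holds, that $\theta_2>0$, and that $x^\star=\theta_1/(2\theta_2)$ is interior. Then $2\sqrt{c(\theta)}=\sqrt2\,x^\star\min_x\varsigma_\theta(x)$.*

In (a) and (b) the constant does not depend on the curvature. In (c) with Gaussian demand of variance $\sigma^2$, the optimal envelope is $\sigma x^\star\sqrt{2n\log\log n}$. This is also the envelope of the revenue fluctuations of a seller who knows the demand curve.

## 5 Concluding Remarks

We established a law of the iterated logarithm for the optimal regret of linear bandits (Theorems 1 and 3), and the exact trade-off between typical and uniform regret (Theorems 2 and 3). On curved action sets, no policy has both expected regret $O(\sqrt n)$ and the optimal almost sure rate, except on a null set of parameters.

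The results are asymptotic for a fixed parameter, and give no bound on the time from which the envelope holds. When $c(\theta)=0$, as for polytopes, they give only $R_n=o(\sqrt{nL_n})$. Finite-time versions, efficient computation of the designs, and nonparametric reward classes remain open.

## Appendix A: Proofs

### A.1 Preliminary Facts

**Rewards.** Let $\psi_{a,\theta}(\lambda)=\log\int e^{\lambda(y-\theta'a)}P_{a,\theta}(dy)$. By Assumption 1, its third derivative is bounded near zero, uniformly in $a$ and in $\theta$ from a compact set. With the same uniformity,

$$\psi_{a,\theta}(\lambda)=(1+O(|\lambda|))\frac{\sigma_\theta^2(a)\lambda^2}2,\qquad \frac{d\psi_{a,\theta}}{d\lambda}(\lambda)=(1+O(|\lambda|))\,\sigma_\theta^2(a)\lambda. \tag{5}$$

The mean of a tilted law is strictly increasing in $\lambda$. So, as $\bar\theta-\theta\to0$, the tilt from $P_{a,\theta}$ to $P_{a,\bar\theta}$ is

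$$\lambda=(1+o(1))\,(\bar\theta-\theta)'a/\sigma_\theta^2(a). \tag{6}$$

**Gaps.** Let $\theta$ be regular. Since $F$ is also Lipschitz, there is an integer $m$ with

$$F(\theta+\delta)\le F(\theta)+\delta'a^\star+m\|\delta\|^2\quad\text{for all }\delta. \tag{7}$$

Bounding the left side below by $(\theta+\delta)'a$, and taking $\delta=(a-a^\star)/(2m)$, gives

$$\Delta_\theta(a)\ge\|a-a^\star\|^2/(4m)\quad\text{for all }a\in\mathcal A. \tag{8}$$

Next, let $a$ maximize $(\theta+\delta)'a$, and let $\epsilon\in(0,1]$. Then $\Delta_\theta(a)=F(\theta)-F(\theta+\delta)+\delta'a$, and $\epsilon\,\delta'a\le F(\theta+(1+\epsilon)\delta)-F(\theta+\delta)$. Expanding $F$ yields

$$\Delta_\theta(a)\le\frac{1+\epsilon}2\,\delta'H\delta+\frac6\epsilon\,\omega_\theta(2\|\delta\|)\,\|\delta\|^2. \tag{9}$$

**Lemma 1.** *For regular $\theta$,*

$$c(\theta)=\max\big\{\operatorname{tr}(YH):\ Y\succeq0,\ \ a'Ya\le\sigma_\theta^2(a)\Delta_\theta(a)\text{ for all }a\in\mathcal A\big\}.$$

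*Every feasible $Y$ satisfies $Ya^\star=0$.*

*Proof.* For symmetric $M$, let $\Phi(M)=\inf\{\int\Delta_\theta\, d\mu:M_\theta(\mu)\succeq M\}$. This function is finite, subadditive and positively homogeneous. Hence it is the maximum of the linear functionals $M\mapsto\operatorname{tr}(YM)$ that it dominates. Testing with $M=-xx'$ and $M=aa'/\sigma_\theta^2(a)$ shows that each such $Y$ is feasible. Conversely, a feasible $Y$ satisfies $\operatorname{tr}(YM)\le\operatorname{tr}(YM_\theta(\mu))\le\int\Delta_\theta\, d\mu$ whenever $M_\theta(\mu)\succeq M$. The last claim follows from $\Delta_\theta(a^\star)=0$. ∎

**Positivity.** If $H=0$, then $c(\theta)=0$. Suppose that $H\ne0$ and $F(\theta)=\theta'a^\star\ne0$. Homogeneity of $F$ gives $\theta'H\theta=0$, so $H\theta=0$. Hence some $\xi\perp a^\star$ has $\xi'H\xi>0$. By (8), a small multiple of $\xi\xi'$ is feasible in Lemma 1, so $c(\theta)>0$.

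It remains to consider $F(\theta)=0$. The boundary of the convex set $\{F\le0\}$ is null. At an interior point with $F(\theta)=0$, the convex function $F$ is locally constant, so $H=0$.

**Choice of $\eta_k$.** The quantity $\omega_\theta(3s_k)$ decreases to zero for almost every $\theta$. Choose $k_1<k_2<\cdots$ so that $\{\theta:\omega_\theta(3s_{k_i})>i^{-2}\}$ has standard Gaussian measure at most $2^{-i}$. Set $\eta_k=1/i$ for $k_i\le k<k_{i+1}$, and $\eta_k=1$ for $k<k_1$. Then $\eta_k\ge1/k$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\omega_\theta(3s_k)\le\eta_k^2$ for all large $k$, which gives (3).

### A.2 Proofs of Theorems 1 and 2 and Their Corollaries

Fix a policy and $\beta\in[0,1/2]$. Put $r_n=\sqrt nL_n^\beta$ and $\phi_n=\sqrt nL_n^{1-\beta}$, so that $r_n\phi_n=nL_n$. All four statements follow from one lemma.

**Lemma 2.** *Fix $b,B>0$ and $b_0\ge0$. For almost every $\theta$ with $b_0+c(\theta)/b>B$, we have, $\mathbb P_\theta$-almost surely on the event $\{\limsup_nR_n/\phi_n<B\}$,*

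$$\sum_{k\ge1}\frac1k\,\mathbf 1\{b_0\phi_{k!}\le R_{k!}\le b\,r_{k!}\}<\infty .$$

*Proof.* The claim is trivial if $b_0\ge B$, so assume $b_0<B$.

*Step 1: Reduction to sets with uniform constants.* Take an integer $m$, at most $p$ rational vectors $q_i$, and positive rationals $w_i$ whose sum $w$ satisfies $b_0+w/b>B$. Let $\xi_i=\xi_i(\theta)$ be the orthogonal projection of $q_i$ onto $a^\star(\theta)^\perp$. Let $G$ be the measurable set of regular $\theta$ with the following properties.

- (G1) $\|\theta\|\le m$, the ball of radius $2/m$ about $\theta$ lies in $\Theta$, and either $a^\star=0$ or $\|a^\star\|\ge1/m$.
- (G2) Inequality (7) holds with this $m$.
- (G3) $\sum_i(\xi_i'a)^2\le\sigma_\theta^2(a)\Delta_\theta(a)$ for all $a\in\mathcal A$.
- (G4) $F(\theta+h\xi_i)+F(\theta-h\xi_i)-2F(\theta)\ge w_ih^2$ for all $i$ and $0\le h\le1/m$.

These countably many sets cover all regular $\theta$ with $b_0+c(\theta)/b>B$. To see this, write an optimal matrix in Lemma 1 as $\sum_{i\le p}x_ix_i'$, with $x_i\perp a^\star$. Fix $\gamma\in(0,1)$ and choose rational $q_i$ close to $\gamma x_i$. Since $\xi_i-\gamma x_i\perp a^\star$,

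$$\Big(\sum_i(\xi_i'a)^2\Big)^{1/2}\le\gamma\,\sigma_\theta(a)\sqrt{\Delta_\theta(a)}+\Big(\sum_i\|q_i-\gamma x_i\|^2\Big)^{1/2}\|a-a^\star\|.$$

By (8), property (G3) holds once the $q_i$ are close enough. Taking $\gamma$ near one makes $\sum_i\xi_i'H\xi_i$ arbitrarily close to $c(\theta)$. Discard the indices with $\xi_i'H\xi_i=0$, and take each remaining $w_i$ slightly below $\xi_i'H\xi_i$. The other properties then hold for large $m$.

It suffices to treat one set $G$. Its closed $1/m$-neighborhood $U$ is a compact subset of $\Theta$. For $\theta,\bar\theta\in G$, adding (8) at the two points gives

$$\frac{\|a^\star(\theta)-a^\star(\bar\theta)\|^2}{2m}\le(\theta-\bar\theta)'\big(a^\star(\theta)-a^\star(\bar\theta)\big).$$

So $a^\star$ is Lipschitz on $G$. By (G1), each $\xi_i$ is Lipschitz on $G$ as well. All constants and $o(1)$ terms below are uniform over $G$.

*Step 2: An alternative whose first crossing is at checkpoint $k$.* Choose $\epsilon\in(0,1)$ and $\bar B$ with

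$$B<\bar B<b_0+(1-\epsilon)w/b.$$

Fix $k_0$. For $\bar\theta\in U$, define the following function of the action sequence:

$$\tau(\bar\theta)=\inf\{j\ge k_0:\ R_{j!}(\bar\theta)>\bar B\phi_{j!}\}.$$

Let $k$ be large and $n=k!$. For $\theta\in G$, let $E_k(\theta)$ be the event that

$$R_{j!}(\theta)\le B\phi_{j!}\ \text{ for }k_0\le j<k,\qquad b_0\phi_n\le R_n(\theta)\le b\,r_n.$$

Define

$$h_i^2=\frac{2(1-\epsilon)\,w\log k}{w_i\,b\,r_n},\qquad \theta_i^\pm=\theta\pm h_i\xi_i(\theta),\qquad J_i=\sum_{t\le n}\frac{(\xi_i'a_t)^2}{\sigma_\theta^2(a_t)}.$$

We claim that, for large $k$,

$$E_k(\theta)\subset\bigcup_{i,\pm}\big\{h_i^2J_i\le2(1-\epsilon)\log k,\ \ \tau(\theta_i^\pm)=k\big\}. \tag{10}$$

On $E_k(\theta)$, property (G3) gives $\sum_iJ_i\le b\,r_n$. Thus some $i$ has $J_i\le w_ib\,r_n/w$, which is the first condition in (10). Mean rewards are linear in the parameter, so (G4) gives

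$$\frac{R_n(\theta_i^+)+R_n(\theta_i^-)}2\ge R_n(\theta)+\frac{nw_ih_i^2}2\ge\Big(b_0+(1-\epsilon)\frac wb\,\frac{\log k}{L_n}\Big)\phi_n .$$

Since $L_{k!}\sim\log k$, one of the two alternatives has regret above $\bar B\phi_n$ at time $n$.

Now consider an earlier checkpoint $N=j!\le n/k$, with $j\ge k_0$. By (G2), the relation $\xi_i\perp a^\star$, (G3) and the Cauchy–Schwarz inequality,

$$R_N(\theta_i^\pm)\le R_N(\theta)+C\Big(Nh_i^2+\sqrt{Nh_i^2R_N(\theta)}\Big).$$

Moreover, $Nh_i^2/\phi_N\le C\sqrt{N/n}\,\log k\le Ck^{-1/2}\log k$. Hence $R_N(\theta_i^\pm)\le(B+o(1))\phi_N\le\bar B\phi_N$, uniformly in $j$. This proves (10).

*Step 3: Change of measure.* Fix $i$ and a sign, and write $\bar\theta=\theta_i^\pm$. The likelihood ratio of $\bar\theta$ to $\theta$ after $n$ rounds is

$$\Lambda=\exp\sum_{t\le n}\big(\lambda_t\varepsilon_t-\psi_t(\lambda_t)\big).$$

Here $\varepsilon_t=y_t-\theta'a_t$, $\psi_t=\psi_{a_t,\theta}$, and $\lambda_t$ is the tilt at $a_t$. By (5) and (6), $\sum_t\psi_t(s\lambda_t)=(1+o(1))s^2h_i^2J_i/2$ for $|s|\le1$.

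Suppose that $h_i^2J_i\le2(1-\epsilon)\log k$ and $\Lambda<1/k$. Then $-\sum_t\lambda_t\varepsilon_t\ge(\epsilon-o(1))\log k$, and so

$$\exp\sum_{t\le n}\Big(-\frac\epsilon2\lambda_t\varepsilon_t-\psi_t\big(-\tfrac\epsilon2\lambda_t\big)\Big)\ge k^{\epsilon^2/2-\epsilon^2/4-o(1)}\ge k^{\epsilon^2/5}.$$

The left side has mean one under $\mathbb P_\theta$, so this case has probability at most $k^{-\epsilon^2/5}$. The event $\{\tau(\bar\theta)=k\}$ depends only on the first $n$ rounds. Splitting according to whether $\Lambda\ge1/k$, we obtain from (10)

$$\mathbb P_\theta(E_k(\theta))\le k\sum_{i,\pm}\mathbb P_{\theta_i^\pm}\big(\tau(\theta_i^\pm)=k\big)+2p\,k^{-\epsilon^2/5}. \tag{11}$$

*Step 4: Summation.* For large $k$, each map $\theta\mapsto\theta\pm h_i\xi_i(\theta)$ sends $G$ injectively into $U$ and has a $2$-Lipschitz inverse. The preimage of a set therefore has at most $2^p$ times its Lebesgue measure. Integrating (11) gives

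$$\frac1k\int_G\mathbb P_\theta(E_k(\theta))\,d\theta\le p\,2^{p+1}\int_U\mathbb P_\theta(\tau(\theta)=k)\,d\theta+Ck^{-1-\epsilon^2/5}.$$

For each $\theta$, the events $\{\tau(\theta)=k\}$ are disjoint. So the right side is summable in $k$. Consequently, for almost every $\theta\in G$, we have $\sum_kk^{-1}\mathbf 1_{E_k(\theta)}<\infty$ almost surely, simultaneously for all $k_0$. On $\{\limsup_nR_n/\phi_n<B\}$, the first requirement in $E_k(\theta)$ holds for every $k$ once $k_0$ is large enough. This proves the lemma. ∎

*Proof of Theorem 1.* Discard the null sets of Lemma 2 for $\beta=1/2$ and all rational $b_0,b,B$. Suppose that $\limsup_nR_n/\sqrt{nL_n}<B<2\sqrt{c(\theta)}$, with $B$ rational. Cover $[0,B]$ by finitely many rational intervals $[b_0,b]$ with $0\le b_0<b$ and length less than $2\sqrt{c(\theta)}-B$. Since $b+c(\theta)/b\ge2\sqrt{c(\theta)}$, each interval satisfies $b_0+c(\theta)/b>B$. For all large $k$, the ratio $R_{k!}/\phi_{k!}$ lies in one of them. Lemma 2 then gives $\sum_k1/k<\infty$, a contradiction. Corollary 1 is immediate. ∎

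*Proof of Theorem 2.* Let $E=\{\limsup_nR_n/\phi_n<c(\theta)/b\}$ and

$$D_K=\frac{\sum_{k\le K}k^{-1}\mathbf 1\{R_{k!}\le b\,r_{k!}\}}{\sum_{k\le K}k^{-1}}\in[0,1].$$

For each rational $B\in(0,c(\theta)/b)$, apply Lemma 2 with $b_0=0$ and a rational $\bar b\ge b$ such that $c(\theta)/\bar b>B$. It follows that $D_K\to0$ almost surely on $E$. Therefore

$$\liminf_n\mathbb P_\theta(R_n\le b\,r_n)\le\liminf_K\mathbb E_\theta D_K\le1-\mathbb P_\theta(E),$$

which is the theorem. For Corollary 2, take $\beta=0$, apply Markov's inequality to $R_n/\sqrt n$, and let $b\to\infty$. ∎

### A.3 Proof of Theorem 3

We first record the properties of the schedule. For $x\ge1$, the derivative of $x/\log\log(x+16)$ lies between one half and one times $1/\log\log(x+16)$. Hence $n_{k+1}/n_k\to1$, and $n_j\le2n_ke^{-(k-j)/(2\log\ell_k)}$ for $j\le k$. It follows that

$$\frac{n_k}{t_k}\to0,\qquad t_k\le Cn_k\log\ell_k,\qquad L_{t_k}\sim\ell_k,\qquad k=t_k^{o(1)}. \tag{12}$$

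Put $W_k=t_k/v_k$. Since $\log(\ell_k/\ell_{k-1})=O(1/k)=o(n_k/t_k)$,

$$\frac{\nu_k}{v_k}\sim\frac{n_k}{2t_k},\qquad\frac{W_k-W_{k-1}}{W_k}\sim\frac{n_k}{2t_k}. \tag{13}$$

For $z=(z_1,\dots,z_k)\in(\mathbb R^p)^k$, let $Z_0=0$ and define

$$Z_j=\frac1{v_j}\sum_{i\le j}\sqrt{\nu_i}\,z_i,\qquad T_kz=\Big(\frac{t_jZ_j-t_{j-1}Z_{j-1}}{\sqrt{n_j}}\Big)_{j\le k}.$$

By (4), $T_k$ maps $\big(\sqrt{\nu_j}(\check\theta_j-\theta)\big)_j$ to $\big(\sqrt{n_j}(\vartheta_j-\theta)\big)_j$.

**Lemma 3.** *For large $k$, $\|T_k\|^2=W_k$ and $\operatorname{tr}(T_k'T_k)\le CW_k\log\ell_k$.*

*Proof.* Expanding the squares and using $n_j=t_j-t_{j-1}$ gives

$$\frac{\|t_jZ_j-t_{j-1}Z_{j-1}\|^2}{n_j}=t_j\|Z_j\|^2-t_{j-1}\|Z_{j-1}\|^2+\frac{t_jt_{j-1}}{n_j}\|Z_j-Z_{j-1}\|^2.$$

Summing over $j$,

$$\|T_kz\|^2=t_k\|Z_k\|^2+\sum_{j=2}^k\frac{t_jt_{j-1}}{n_j}\|Z_j-Z_{j-1}\|^2 .$$

Consider one coordinate. As linear functionals of $z$, $Z_i$ and $Z_j$ have inner product $1/v_{\max(i,j)}$. So $Z_k$ and the differences $Z_j-Z_{j-1}$, $2\le j\le k$, are orthogonal. Their squared norms are $1/v_k$ and $\nu_j/(v_jv_{j-1})$. The eigenvalues of $T_k'T_k$, each repeated $p$ times, are therefore $W_k$ and

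$$\frac{t_jt_{j-1}\nu_j}{n_jv_jv_{j-1}}\sim\frac{W_j}2,\qquad2\le j\le k.$$

By (13), $W_j$ eventually increases, and it tends to infinity. This gives the first claim. By (12) and (13), $W_j\le C(W_j-W_{j-1})\log\ell_j$ for large $j$. Summing gives the second. ∎

Now fix an admissible $\theta$ and $\epsilon\in(0,1)$, and write $c=c(\theta)$.

*Step 1: The designs.* Let $\mathcal G_j=\{\|\tilde\theta_j-\theta\|\le s_j\}$. Chebyshev's inequality gives $\mathbb P_\theta(\mathcal G_j^c)\le Ct_j^{-1/8}$, which is summable by (12). So almost surely $\mathcal G_j$ holds for all large $j$. We claim that there is a deterministic $j_0$ such that, on $\mathcal G_j$ with $j\ge j_0$,

$$H_j\succeq H+\tfrac12\eta_jI,\qquad\Delta_\theta\le\Delta_{\tilde\theta_j}+\eta_j,\qquad c_j\le c+\epsilon. \tag{14}$$

The second differences in the algorithm are exact for quadratics, and use points within $3s_j$ of $\theta$. Each entry therefore has error at most $36\,\omega_\theta(3s_j)=o(\eta_j)$. This gives the first inequality, and shows that $H_j\to H$ uniformly on $\mathcal G_j$. The second inequality follows from $s_j=o(\eta_j)$.

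For the third, add a small spanning design to a nearly optimal design in (1), and then perturb its atoms and weights. This produces a listed $\mu^i$ with $M_\theta(\mu^i)\succ H$ and $\int\Delta_\theta\,d\mu^i<c+\epsilon$. By continuity, for large $j$ this design is feasible in the algorithm and has objective below $c+\epsilon$.

By (14), the probing regret in such an epoch is at most $\nu_j(c+\epsilon)^{1-\alpha}+Cj$, where the last term accounts for rounding. Hence, almost surely, the pilot and probing rounds of the first $k$ epochs have total regret at most

$$(c+\epsilon)^{1-\alpha}v_k+O(t_k^{1/3}). \tag{15}$$

*Step 2: The estimates.* Let $\kappa^2=(1+\epsilon)(c+\epsilon)^\alpha$. On $\mathcal G_j$ with $j\ge j_0$, put

$$\zeta_j=\kappa^{-1}\sqrt{\nu_j}\,H_j^{1/2}(\check\theta_j-\theta),$$

and put $\zeta_j=0$ otherwise. Let $\mathbb E_j$ denote expectation given the history up to the end of pilot $j$. This history determines the probing actions of epoch $j$.

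Work on $\mathcal G_j$. With sums over those probing rounds, write $\tilde\sigma_t=\sigma_{\tilde\theta_j}(a_t)$ and

$$N_j=\sum_t\tilde\sigma_t^{-2}a_ta_t'\ \succeq\ \nu_jc_j^{-\alpha}H_j.$$

For $u\in\mathbb R^p$, we have $u'\zeta_j=\sum_t\lambda_t(y_t-\theta'a_t)$, where $\lambda_t=\kappa^{-1}\sqrt{\nu_j}\,\tilde\sigma_t^{-2}\,u'H_j^{1/2}N_j^{-1}a_t$. By (14),

$$\sum_t\lambda_t^2\tilde\sigma_t^2\le\frac{\|u\|^2}{1+\epsilon},\qquad\max_t|\lambda_t|\le\frac{C\|u\|}{\sqrt{\nu_j\eta_j}}\le\|u\|\,t_j^{-1/4+o(1)}.$$

Also $\sigma_\theta(a_t)/\tilde\sigma_t\to1$ uniformly. After increasing $j_0$, (5) gives

$$\mathbb E_je^{u'\zeta_j}\le e^{\|u\|^2/2}\qquad\text{for }\|u\|\le2j.$$

A Chernoff bound in each coordinate shows that $\|\zeta_j\|>j$ has conditional probability at most $\pi_j=2p\,e^{-j^2/(2p)}$. Let $\bar\zeta_j=\zeta_j\mathbf 1\{\|\zeta_j\|\le j\}$. Then

$$\mathbb E_je^{u'\bar\zeta_j}\le(1+\pi_j)\,e^{\|u\|^2/2}\qquad\text{for all }u. \tag{16}$$

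For $\|u\|\le2j$, this follows from the two preceding bounds. For $\|u\|>2j$, it follows from $u'\bar\zeta_j\le j\|u\|\le\|u\|^2/2$.

*Step 3: The accumulated error.* Fix $k$ and let $K_k=(H+\frac12\eta_kI)^{1/2}$. For $j\le k$, put $z_j=K_kH_j^{-1/2}\bar\zeta_j$. By (14) and $\eta_j\ge\eta_k$, the matrix $K_kH_j^{-1/2}$ is a contraction on $\mathcal G_j$ for $j\ge j_0$. It is known at the end of pilot $j$. Iterating (16) therefore gives

$$\mathbb E_\theta e^{u'z}\le C_0\,e^{\|u\|^2/2}\quad\text{for all }u\in\mathbb R^{pk},\qquad C_0=\prod_j(1+\pi_j)<\infty .$$

We pass to the quadratic form by Gaussian averaging, as in [19]. Let $g$ be an independent standard Gaussian vector, and let $s=1/((1+\epsilon)W_k)$. By Lemma 3, for large $k$,

$$\mathbb E_\theta e^{s\|T_kz\|^2/2}=\mathbb E\,e^{\sqrt s\,g'T_kz}\le C_0\det(I-sT_k'T_k)^{-1/2}\le C_0\,e^{C\operatorname{tr}(T_k'T_k)/W_k}\le\ell_k^{C_1},$$

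where $C_1$ does not depend on $k$. Thus, for $x>0$,

$$\mathbb P_\theta\big(\|T_kz\|^2>2(1+\epsilon)W_kx\big)\le\ell_k^{C_1}e^{-x}. \tag{17}$$

Define $S_k=\sum_{j\le k}n_j\|K_k(\vartheta_j-\theta)\|^2$. Almost surely, $\sqrt{\nu_j}(\check\theta_j-\theta)=\kappa H_j^{-1/2}\bar\zeta_j$ for all but finitely many $j$. The matrices $K_k$ are bounded, so Lemma 3 gives

$$\sqrt{S_k}\le\kappa\|T_kz\|+O(\sqrt{W_k}),$$

with an almost surely finite constant. The choice $x=(1+\epsilon)\ell_k$ makes (17) summable in $k$. Hence

$$\limsup_k\frac{S_k}{W_k\ell_k}\le2(1+\epsilon)^3(c+\epsilon)^\alpha\quad\text{almost surely.} \tag{18}$$

Next take $x=(C_1+1)\log\ell_k$. Since $\beta>0$, we have $W_k\log\ell_k=o(v_k)$, and so

$$S_k/v_k\to0\quad\text{in probability.} \tag{19}$$

*Step 4: The greedy rounds.* By (18) and $n_j\eta_j\|\vartheta_j-\theta\|^2\le2S_j$, almost surely $\|\vartheta_j-\theta\|\le t_j^{-1/4+o(1)}$. For large $k$, every epoch $j\le k$ with $t_j>t_k^{1/3}$ therefore has $\|\vartheta_j-\theta\|\le s_k$. By (3) and (9), its greedy action has gap at most $\frac{1+\epsilon}2\|K_k(\vartheta_j-\theta)\|^2$. The remaining epochs contain at most $t_k^{1/3}$ greedy rounds.

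Given $n$, let $k$ be the least index with $t_k\ge n$. The first $k$ epochs contain at least $n$ rounds. Together with (15), this shows that almost surely

$$R_n\le(c+\epsilon)^{1-\alpha}v_k+\frac{1+\epsilon}2S_k+O(t_k^{1/3}). \tag{20}$$

By (12), $t_k\sim n$ and $\ell_k\sim L_n$. Thus $v_k\sim b\sqrt nL_n^\beta$ and $W_k\ell_k\sim\sqrt nL_n^{1-\beta}/b$.

In case (a), (18) and (20) bound $\limsup_nR_n/\sqrt{nL_n}$ by $(1+(1+\epsilon)^4)\sqrt{c+\epsilon}$. In case (b), (19) and (20) give the statement in probability. Since $v_k=o(W_k\ell_k)$ in that case, (18) and (20) bound $\limsup_nR_n/(\sqrt nL_n^{1-\beta})$ by $(1+\epsilon)^4(c+\epsilon)/b$. The algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ along a sequence completes the proof. ∎

### A.4 Proof of Theorem 4

We use Lemma 1 in each case.

(a) Here $a^\star=\theta/\|\theta\|$ and $H=\Pi/\|\theta\|$, where $\Pi$ projects onto $\theta^\perp$. Let $Y$ be feasible and let $x\perp\theta$ be a unit vector. Testing with $a=a^\star\cos s+x\sin s$, and letting $s\to0$, gives $x'Yx\le\sigma^2\|\theta\|/2$. So $\operatorname{tr}(YH)\le\sigma^2(p-1)/2$. Equality holds for $Y=\sigma^2\|\theta\|\Pi/2$. This matrix is feasible because $\|\Pi a\|^2\le1-(a'a^\star)^2\le2(1-a'a^\star)$.

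(b) The action $a(x)$ lists the monomials of degree at most two. Let $-K$ be the Hessian of the reward and $x^\star$ its maximizer. For a perturbation $g(x)=\delta'a(x)$, expanding the maximum value gives $\delta'H\delta=\nabla g(x^\star)'K^{-1}\nabla g(x^\star)$. A feasible $Y$ corresponds to polynomials $g_i$ with

$$\sum_ig_i(x)^2\le\tfrac12\sigma^2(x-x^\star)'K(x-x^\star)\quad\text{on }\mathcal X.$$

Letting $x\to x^\star$ gives $\sum_i\nabla g_i(x^\star)\nabla g_i(x^\star)'\preceq\sigma^2K/2$. Hence $\operatorname{tr}(YH)\le\sigma^2d/2$. The coordinates of $\sigma(K/2)^{1/2}(x-x^\star)$ attain this value.

(c) Here $a(x)=(x,-x^2)'$, the gap is $\theta_2(x-x^\star)^2$, and the reward variance is $x^2\varsigma_\theta^2(x)$. Near $\theta$ we have $F=\theta_1^2/(4\theta_2)$, so $\delta'H\delta=(\delta_1-2x^\star\delta_2)^2/(2\theta_2)$. The condition $Ya^\star=0$ forces $Y=\rho\,(x^\star,1)'(x^\star,1)$ with $\rho\ge0$. Then $a(x)'Ya(x)=\rho x^2(x-x^\star)^2$, so feasibility means $\rho\le\theta_2\min_x\varsigma_\theta^2(x)$. Since $\operatorname{tr}(YH)=\rho(x^\star)^2/(2\theta_2)$, we obtain $c(\theta)=(x^\star)^2\min_x\varsigma_\theta^2(x)/2$. ∎

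## References

[1] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[2] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Operations Research*, vol. 62, 2014.

[3] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.

[4] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *COLT*, 2008.

[5] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Mathematics of Operations Research*, vol. 35, 2010.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, 2011.

[7] N. Walton and Y. Zhang, "Perturbed pricing," arXiv:2010.12300, 2020.

[8] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Input perturbations for adaptive control and learning," *Automatica*, vol. 117, 2020.

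[9] I. Gradina, "Information–exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding," arXiv:2612.11287, 2026.

[10] W. Cowan and M. N. Katehakis, "Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret," *Probability in the Engineering and Informational Sciences*, vol. 34, 2020.

[11] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[12] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, 1964.

[13] L. Chen and J. Li, "On the optimal sample complexity for best arm identification," arXiv:1511.03774, 2015.

[14] J. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," in *COLT*, 2024.

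[15] S. Agrawal and A. Ramdas, "Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret," arXiv:2604.20172, 2026.

[16] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

[17] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *AISTATS*, 2017.

[18] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[19] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, 2012.
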